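# Optimal Robustness of Regional Voting against Concentrated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tokuda proved that, for a suitably shifted partition of a nation of $N$ cells into $r\times r$ regions, regional voting withstands $n\times n$ noise blocks of total area less than $\frac12\big(\frac{n}{n+r-1}\big)^2N$. We show that if the winner leads by at least $\Delta$ votes in every $r\times r$ square, then a single decision rule withstands every total area less than
$$\frac12\left(\frac{n}{n+r-\sqrt\Delta}\right)^2N .$$
Under natural divisibility conditions, no rule of any kind withstands one block more. The result holds for every margin in the original noise model when $n\ge r$. It also holds for overlapping blocks with arbitrary contents when $\sqrt\Delta\le (n+r)/60$, and is then optimal if $\sqrt\Delta<n$. The proof rests on a sharp bound for the number of squares needed to cover a prescribed area of every window.

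We also show that a weighted regional vote comes within a factor $1-\varepsilon$ of this bound in time linear in $N$, and we improve the guarantee for the original winner-take-all scheme.

## 1 Introduction

Suppose that each cell of a nation, or each pixel of an image, supports one of two candidates. National voting counts all cells together. Regional voting counts the regions won by each candidate. When noise comes in blocks, regional voting can be the more robust, because each block reaches only a few regions.

Chen and Tokuda [2000] made this quantitative. An $n\times n$ block meets $(n+r-1)^2$ of the possible $r\times r$ regions. By averaging over shifts, their Theorem 2.2 shows that some partition preserves the winner whenever the noise area $S_c$ satisfies
$$S_c<\frac12\left(\frac{n}{n+r-1}\right)^2N. \tag{1}$$
Continuous, probabilistic and multi-candidate models followed [Chen and Tokuda 2003; 2005; Chen 2010]. The same count underlies the certified defence of Levine and Feizi [2020] against adversarial patches. There all shifted regions vote together, so that no partition has to be chosen. Later defences improve the classifiers or the certificate for a given input [Xiang et al. 2021; Salman et al. 2022]. We know of no earlier determination of the best possible guarantee when the regions have a prescribed margin.

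Bound (1) gives up a region as soon as noise touches it, so it ignores the size of the winner's lead. Our aim is to find exactly what that lead is worth. The answer is that the $1$ in (1) becomes $\sqrt\Delta$, where $\Delta$ is the lead in votes.

The main step is geometric: how few blocks can cover at least $\Delta$ cells of every $r\times r$ square? We prove that a square lattice is optimal among all arrangements. This is a max–min polarization problem in the sense of Hardin, Petrache and Saff [2019]. It is also a quantitative form of the problem of piercing all translates of a square (compare Dumitrescu and Tkadlec [2021]). As in the classical theory of packing and covering [Fejes Tóth 1953], we estimate the areas of Delaunay triangles. The required estimate can fail for a single triangle. We show that each offending triangle is compensated by a neighbour.

The paper is organized as follows. Section 2 defines the model and proves the geometric bound (Theorem 2.1) and the optimal breakdown point (Theorem 2.2). It then treats two regional schemes by the shifting strategy (Theorems 2.3 and 2.4). Section 3 compares the bounds and states what remains open. Section 4 works out an example.

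## 2 Theorems

### 2.1 Notations

The nation is an $l\times m$ array of $N=lm$ cells with opposite edges identified. A *window* is any $r\times r$ square of cells, and a *block* is any $n\times n$ square of cells. Thus $r$ and $n$ are the $m_r$ and $m_n$ of Chen and Tokuda. We assume $l,m\ge n+r$.

In the plane, squares and boxes are closed and axis-parallel, and distances are taken in the maximum norm. The area of a triangle $\Gamma$ is written $|\Gamma|$.

### 2.2 Main Theorems

**Definition 2.1 (Voting).** A *profile* assigns $+1$ (a vote for $A$) or $-1$ (a vote for $B$) to each cell. It has *margin $\Delta$ for $A$* if its sum over every window is at least $\Delta$. It has *margin $\Delta$ for $B$* if every such sum is at most $-\Delta$. A *rule* is any map from profiles to $\{A,B\}$.

**Definition 2.2 (Noise).**

- *Solid noise* chooses $k$ disjoint blocks and makes all their cells vote for the loser. This is the noise of Chen and Tokuda.
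- *Free noise* chooses $k$ blocks, which may overlap, and rewrites their cells arbitrarily.

In both cases we put $S_c=kn^2$.

**Assumption 2.1.** Before noise is added, the profile has margin $\Delta$ for one candidate, called the winner, where $0<\Delta\le r^2$.

The case $\Delta=1$ is the relaxed distribution assumption of Chen and Tokuda [2000, Section 3.2.5], imposed on all shifted partitions. Their average distribution assumption gives $\Delta=(A\%-B\%)\,r^2$.

**Observation 2.1.** Summing over all windows shows that the national lead is at least $\Delta N/r^2$. National voting therefore preserves the winner if $S_c<\Delta N/(2r^2)$.

We need three lemmas on a finite set $X$ in the plane, which will be the set of rescaled block centres. Put
$$F(x,y)=\sum_{(p,q)\in X}(1-|x-p|)_+\,(1-|y-q|)_+ .$$
Only points in the interior of the $2\times2$ square centred at $z$ contribute to $F(z)$.

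Call $X$ *generic* if no two points share a coordinate and no horizontal distance between points equals a vertical distance between points. The boundary of a square then carries at most three points of $X$, and at most one on each side. A box is *empty* if its interior misses $X$. A segment or triangle with vertices in $X$ is *Delaunay* if its vertices lie on the boundary of an empty square. The first lemma collects standard facts.

**Lemma 2.1.** *Let $X$ be generic.*

1. *Delaunay triangles have disjoint interiors.*
2. *Every point is joined to its nearest neighbour by a Delaunay edge.*
3. *If the empty squares through the ends of a Delaunay edge have bounded size, then there is a Delaunay triangle on each side of the edge.*

*Proof.* No two Delaunay edges cross [Bose et al. 2010, Lemma 3]; see Bonichon et al. [2012, Section 2] for the description of these edges by empty squares. A Delaunay triangle contains no point of $X$ other than its vertices, so item 1 follows.

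For item 2, let $P'$ be a nearest neighbour of $P$, at distance $\delta$. A square of side $\delta$ containing both points has them on its boundary. It is empty, because its interior points are at distance less than $\delta$ from $P$.

For item 3, we may take the ends to be $(0,0)$ and $(a,b)$ with $a>b>0$. The squares through both ends form one continuous family:

- $[0,\omega]\times[b-\omega,b]$, as $\omega$ decreases from $\infty$ to $a$;
- $[0,a]\times[y-a,y]$, as $y$ increases from $b$ to $a$;
- $[a-\omega,a]\times[0,\omega]$, as $\omega$ increases from $a$ to $\infty$.

Along this family the part of the square above the line of the edge grows, and the part below it shrinks. The empty members form a nonempty compact subfamily. The last of them has a third point of $X$ on its boundary above the line, and the first has one below the line. ∎

Let $\Gamma$ be a Delaunay triangle whose empty square has side less than $2$. Its bounding box is empty. Hence one vertex, the *corner vertex*, is a corner of the box, and the other two lie on the two remaining sides. After a translation and a symmetry of the square, the vertices are
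$$L=(0,0),\quad R=(a,\alpha),\quad T=(t,b),\qquad 0<t<a<2,\quad 0<\alpha<b<2. \tag{2}$$
Then $2|\Gamma|=ab-\alpha t$. We put $K(\Gamma)=[a-2,a]\times[b-2,b]$, a square containing $\Gamma$.

Fix $0<s\le1$. The *excess* of a triangle $\Gamma$ is
$$e(\Gamma)=2|\Gamma|-(2-s)^2 .$$
A point of $X$ is *crowded* if another point lies within distance $1$ of it. A unit square that contains an uncrowded point therefore contains no other point of $X$.

**Lemma 2.2.** *Let $X$ be generic and let $\Gamma$ be as in (2). Suppose that $e(\Gamma)>0$, that $F\ge s^2$ on the bounding box of $\Gamma$, and that $K(\Gamma)$ contains no crowded point. Then there is a Delaunay triangle $\Gamma'$, the partner of $\Gamma$, which has no crowded vertex and satisfies*
$$e(\Gamma)+e(\Gamma')\le0 .$$
*Distinct triangles receive distinct partners.*

*Proof.* The points $R$ and $T$ are more than $1$ apart. Exchanging the axes if necessary, we may assume $b-\alpha>1$. Then $b>1$ and $\alpha<1$. Since $L$ and $R$ are more than $1$ apart, also $a>1$.

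*Step 1: a fourth point.* Suppose that $L$ is the only point of $X$ in the interior of $K(\Gamma)$. Then
$$s^2\le F(a-1,b-1)=(2-a)(2-b).$$
The arithmetic–geometric mean inequality gives $a+b\le4-2s$, and then $ab\le(2-s)^2$. This contradicts $e(\Gamma)>0$. So the interior of $K(\Gamma)$ contains another point $P$ of $X$.

The two lower quarters of $K(\Gamma)$ are unit squares containing $L$ and $R$, so they miss $P$. The bounding box of $\Gamma$ is empty. Therefore
$$P=(-h,\ b-\alpha'),\qquad 0<h<2-a,\quad 0<\alpha'<1 .$$
Put $a'=t+h$ and $h'=a-t$. As $P$ is more than $1$ away from $L$ and from $T$, we have $b-\alpha'>1$ and $a'>1$. Altogether,
$$a,a'>1,\qquad h,h'>0,\qquad a+h=a'+h'<2,\qquad 0<\alpha,\alpha'<b-1. \tag{3}$$
The half-turn about the midpoint of $LT$ produces a configuration of the same form, with $(a,\alpha,h)$ and $(a',\alpha',h')$ exchanged. Let $\Gamma'$ be the triangle $LTP$. Then $2|\Gamma'|=a'b-\alpha't$.

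*Step 2: two exact values of $F$.* Consider the squares
$$K_1=[-h,2-h]\times[b-2,b],\qquad K_2=[a-2,a]\times[0,2].$$
Their centres $z_1=(1-h,b-1)$ and $z_2=(a-1,1)$ lie in the bounding box of $\Gamma$. By (3), the lower left, lower right, upper right and upper left quarters of $K_1$ contain $L$, $R$, $T$ and $P$ respectively. These four points are uncrowded, so $K_1$ contains no other point of $X$. By the half-turn symmetry, neither does $K_2$.

Put
$$u=2-a,\quad v=2-b+\alpha,\quad u'=2-a',\quad v'=2-b+\alpha'.$$
All four numbers lie in $(0,1)$. Only $L$ and $R$ contribute to $F(z_1)$, so
$$F(z_1)=h(2-b)+(2-a-h)(2-b+\alpha)=uv-h\alpha .$$
By symmetry, $F(z_2)=u'v'-h'\alpha'$. Both values are at least $s^2$. In particular, $u+v\ge2s$ and $u'+v'\ge2s$.

*Step 3: the total area.* Substituting $h=2-u'-t$ and $h'=2-u-t$ and expanding gives the identity
$$(a+a')b-t(\alpha+\alpha')=4-F(z_1)-F(z_2)+(2-u-u')(2-v-v').$$
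The left side is $2|\Gamma|+2|\Gamma'|$. The two factors in the last product are positive, and their sum is at most $4-4s$. Hence
$$2|\Gamma|+2|\Gamma'|\le4-2s^2+(2-2s)^2=2(2-s)^2 .$$
This is the inequality $e(\Gamma)+e(\Gamma')\le0$.

*Step 4: $\Gamma'$ is Delaunay.* The empty square of $\Gamma$ has $R$ on its right side and has side at least $b$. So it contains $[a-b,a]\times[0,b]$. Since $P$ is not in its interior, $a+h\ge b$. Also $a+h>a'$ by (3).

Let $\omega=\max(a',b)$ and $Q=[-h,\omega-h]\times[0,\omega]$. The points $L,T,P$ lie on the boundary of $Q$. The part of $Q$ with $y\le b$ lies in $K_1$. The rest is nonempty only if $\omega=a'$, and then it lies in $K_2$. So only $R$ could be interior to $Q$, and $a\ge\omega-h$ excludes this.

*Step 5: $\Gamma'$ determines $\Gamma$.* The corner vertex of $\Gamma'$ is $T$. Its other two vertices differ by more than $1$ in exactly one coordinate direction. The edge $TL$ is the edge from the corner vertex that spans the bounding box of $\Gamma'$ in that direction. This description is invariant under the symmetries of the square. Finally, $\Gamma$ is the unique Delaunay triangle on the other side of that edge. ∎

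**Lemma 2.3.** *Let $X$ be a finite multiset, let $0<s\le1$, and suppose that $F\ge s^2$ on a square $\Omega$ of side $\Lambda>6$. Suppose also that either the points of $X$ are at mutual distances at least $1$, or $s\le1/30$. Then*
$$\#X\ge\frac{(\Lambda-6)^2}{(2-s)^2}.$$

*Proof.* Small displacements of the points change $F$ by a uniformly small amount. By lowering $s$ slightly and passing to the limit, we may assume that $X$ is generic. In the first case we dilate $X$ slightly beforehand, so that no point is crowded. Put $d=2-s$, and let $\Omega_j$ be the square of side $\Lambda-2j$ concentric with $\Omega$.

*Covering.* Every empty square meeting $\Omega_1$ has side less than $2$. Otherwise it would contain an empty $2\times2$ square centred in $\Omega$, and $F$ would vanish at that centre. By Lemma 2.1, every Delaunay edge meeting $\Omega_1$ has a Delaunay triangle on each side. So, in the interior of $\Omega_1$, the union of the Delaunay triangles has no boundary point outside the finite set $X$.

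This union does meet the interior of $\Omega_1$. Indeed, $X$ has at least two points, one of them lies within distance $1$ of the centre of $\Omega$, and that point has a nearest-neighbour edge. By connectedness, the Delaunay triangles cover $\Omega_1$.

Let $\mathcal T$ be the set of Delaunay triangles meeting $\Omega_3$. For $\Gamma\in\mathcal T$ we have $K(\Gamma)\subset\Omega_1$. If $e(\Gamma)>0$ and $K(\Gamma)$ contains no crowded point, then the partner from Lemma 2.2 cancels the excess of $\Gamma$. Call the other triangles of positive excess in $\mathcal T$ *exceptional*. They occur only in the case $s\le1/30$, where $d^2\ge(59/30)^2>3.86$.

*Exceptional triangles.* Let $\mathcal E$ be the set of Delaunay edges of length at most $1$ that meet $\Omega_1$. Every crowded point of $\Omega_1$ is an end of such an edge. Hence every exceptional triangle lies in a $5\times5$ square centred at the midpoint of an edge of $\mathcal E$. Each has area greater than $d^2/2$, and $50/d^2<13$, so one such square holds at most $12$ of them. Each has excess less than $4-d^2$. Their total excess is therefore at most
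$$12(4-d^2)\,\#\mathcal E\le1.68\,\#\mathcal E. \tag{4}$$

Now take a Delaunay triangle $\Gamma$ with $j\ge1$ edges in $\mathcal E$, placed as in (2). We claim that $2|\Gamma|\le4-j$.

- If $LR$ or $LT$ is in $\mathcal E$, then $ab\le2$. If both are, then $ab\le1$.
- If $RT\in\mathcal E$, then $x=a-t$ and $y=b-\alpha$ lie in $[0,1]$, and $2|\Gamma|=bx+ay-xy\le2x+2y-xy\le3$.

This proves the claim, and so $e(\Gamma)\le4-j-d^2\le-j(d^2-3)$. Every edge of $\mathcal E$ lies in two Delaunay triangles. The triangles with an edge in $\mathcal E$ thus have total excess at most
$$-2(d^2-3)\,\#\mathcal E\le-1.72\,\#\mathcal E,$$
which cancels (4). They have crowded vertices, so none of them is a partner.

*Counting.* Let $\mathcal T'$ consist of $\mathcal T$, the partners, and the triangles with an edge in $\mathcal E$. We have shown that its total excess is at most $0$. Its triangles cover $\Omega_3$. They have disjoint interiors, so summing their angles gives $\#\mathcal T'\le2\,\#X$. Consequently
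$$2(\Lambda-6)^2\le\sum_{\Gamma\in\mathcal T'}2|\Gamma|\le d^2\,\#\mathcal T'\le2d^2\,\#X. \qquad ∎$$

We now return to blocks and windows.

**Theorem 2.1.** *Let $0<D\le r^2$ and consider $k$ blocks. Suppose that either $n\ge r$ and the blocks are disjoint, or $\sqrt D\le(n+r)/60$.*

1. *In the plane, if their union contains at least $D$ cells of every window inside an $\ell\times\ell$ square of cells, where $\ell>4r+3n$, then*
$$k\ge\frac{(\ell-4r-3n)^2}{(n+r-\sqrt D)^2}.$$
2. *In the nation, if their union contains at least $D$ cells of every window, then*
$$k\ge\frac{N}{(n+r-\sqrt D)^2}.$$

*Proof.* Allow a window to take real positions inside the square. Its covered area is the bilinear interpolation of the covered areas at the neighbouring integer positions, so it is still at least $D$.

Put $w=(n+r)/2$. A block and a window whose centres differ by $(x,y)$ overlap in area at most $(w-|x|)_+(w-|y|)_+$. Divide all lengths by $w$, and let $X$ be the multiset of block centres. Then $F\ge s^2$ on a square of side $\Lambda=(\ell-r)/w>6$, where $s=\sqrt D/w$.

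In the first case $s\le1$, and the points are at least $n/w\ge1$ apart. In the second case $s\le1/30$. Lemma 2.3 gives item 1.

For item 2, repeat the nation periodically over the plane. An $\ell\times\ell$ square meets $k\ell^2/N+O(\ell)$ blocks. Apply item 1 and let $\ell\to\infty$. ∎

To obtain a rule from this bound, we use the principle of minimum distance decoding [Hamming 1950].

**Definition 2.3 (Repair voting).** Fix a kind of noise. A *$(k,\Delta)$-explanation for $A$* of an observed profile $y$ consists of a profile with margin $\Delta$ for $A$, together with noise on $k$ blocks that turns it into $y$. Explanations for $B$ are defined in the same way. *Repair voting* elects the candidate whose smallest explanation has fewer blocks. A missing explanation counts as infinite, and ties are broken arbitrarily.

**Theorem 2.2.** *Under Assumption 2.1, the following hold.*

1. *Suppose that either*

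   (I) *the noise is solid and $n\ge r$, or*

   (II) *the noise is free and $\sqrt\Delta\le(n+r)/60$.*

   *Then repair voting elects the winner whenever*
$$S_c<\frac12\left(\frac{n}{n+r-\sqrt\Delta}\right)^2N. \tag{5}$$
2. *Let $\Delta=\sigma^2$ for an integer $\sigma<n$ with $\sigma\equiv r\pmod2$, and let $2(n+r-\sigma)$ divide $l$ and $m$. Then every rule fails on some instance with solid noise for which $S_c$ equals the right side of (5).*

*Proof.* Suppose that $y$ has a $(k,\Delta)$-explanation for $A$ and a $(k',\Delta)$-explanation for $B$. The two underlying profiles agree outside the $k+k'$ blocks. Their sums over any window differ by at least $2\Delta$, so they differ in at least $\Delta$ cells of that window.

In case (I) all $k+k'$ blocks are disjoint, because $y=-1$ on the first family and $y=+1$ on the second. In both cases, Theorem 2.1 gives
$$k+k'\ge\frac{N}{(n+r-\sqrt\Delta)^2}.$$
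Under (5), the true explanation uses fewer than half this number of blocks. Every explanation for the loser uses more than half. This proves item 1.

For item 2, put $g=r-\sigma$, which is even, and $p=n+g$. Call an index *inner* if its residue modulo $p$ lies in $\{0,\dots,n-1\}$. The other indices form gaps of length $g$. Let $E$ be the set of cells with two inner indices. It is a union of $N/p^2$ disjoint blocks, and this number is even. Let $\chi(i,j)=(-1)^{i+j}$.

Consider a window $W=I_1\times I_2$, and let $b_\nu$ be the number of inner indices in $I_\nu$. Since $r<p$, we have $b_\nu\ge r-g=\sigma$. Let $\omega_\nu$ be the sum of $(-1)^i$ over $I_\nu$, and let $\beta_\nu$ be the same sum over its inner indices.

These inner indices are either consecutive or separated by one whole gap, and in the second case $\beta_\nu=\omega_\nu$. So $|\omega_\nu|,|\beta_\nu|\le1$. If $b_\nu=\sigma$, then $I_\nu$ contains a whole gap because $\sigma<n$, and again $\beta_\nu=\omega_\nu$.

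The sum of $\chi$ over $W\setminus E$ is $\eta=\omega_1\omega_2-\beta_1\beta_2$. We claim that
$$|\eta|\le b_1b_2-\sigma^2. \tag{6}$$
If the right side is $0$, then $b_1=b_2=\sigma$ and $\eta=0$. Otherwise (6) follows from $|\eta|\le2$ together with
$$\eta\equiv r^2-b_1b_2\equiv b_1b_2-\sigma^2\pmod 2 .$$

Let $x^\pm$ equal $\pm1$ on $E$ and $\chi$ elsewhere. Its sum over $W$ is $\eta\pm b_1b_2$. By (6), $x^+$ has margin $\Delta$ for $A$ and $x^-$ has margin $\Delta$ for $B$.

Let $y$ equal $-1$ on half of the blocks of $E$, $+1$ on the other half, and $\chi$ elsewhere. Then $y$ arises from each of $x^+$ and $x^-$ by solid noise on $N/(2p^2)$ blocks. Any rule is wrong on one of these two instances. ∎

For moderate margins, the rule need not know $\Delta$.

**Corollary 2.1.** *Put $\Delta_0=\min\{r^2,(n+r)^2/16\}$ for solid noise with $n\ge r$, and $\Delta_0=\min\{r^2,(n+r)^2/3600\}$ for free noise. In each case, one rule has the guarantee (5) simultaneously for all $\Delta\le\Delta_0$.*

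*Proof.* Let $\kappa(\Delta)=\frac N2(n+r-\sqrt\Delta)^{-2}$. With $\sigma=\sqrt\Delta$,
$$\kappa'(\Delta)=\frac{N}{2\sigma(n+r-\sigma)^3}.$$
This decreases for $\sigma\le(n+r)/4$, so $\kappa$ is concave on $(0,\Delta_0]$.

Elect a candidate who has a $(k,\Delta)$-explanation with $\Delta\le\Delta_0$ and $k<\kappa(\Delta)$, if there is one. Under (5) the winner qualifies. Suppose that both candidates qualify, with parameters $(k,\Delta)$ and $(k',\Delta')$. Their blocks cover at least $(\Delta+\Delta')/2$ cells of every window. Theorem 2.1 then gives
$$k+k'\ge2\kappa\Big(\frac{\Delta+\Delta'}2\Big)\ge\kappa(\Delta)+\kappa(\Delta'),$$
a contradiction. ∎

### 2.3 Regional Schemes by the Shifting Strategy

Repair voting examines the whole nation at once. The shifting strategy of Hochbaum and Maass [1985] turns it into a regional scheme. As in Levine and Feizi [2020], we let all shifts vote together.

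Fix $0<\varepsilon<1$, put $\ell=\lceil8(n+r)/\varepsilon\rceil$, and suppose that $l,m\ge\ell+2n$. A *district* is any of the $N$ squares of $\ell\times\ell$ cells. Put
$$c=\frac{(\ell-4r-3n)^2}{(n+r-\sqrt\Delta)^2}.$$
For a district $Z$, consider families of blocks meeting $Z$ such that setting their cells to $+1$ gives every window in $Z$ a sum of at least $\Delta$. In case (I), we require the blocks to be disjoint and to vote entirely for $B$ in the observed profile. Let $c_A(Z)$ be the least size of such a family, or $c$ if none has fewer than $c$ blocks. Define $c_B(Z)$ symmetrically.

In *district voting*, $Z$ casts the weighted vote $c_B(Z)-c_A(Z)$. A positive total elects $A$, and a negative total elects $B$.

**Theorem 2.3.** *In cases (I) and (II), district voting elects the winner whenever*
$$S_c<\frac{1-\varepsilon}2\left(\frac{n}{n+r-\sqrt\Delta}\right)^2N .$$
*Its result can be computed in time $N\ell^{O(1/\varepsilon^2)}$.*

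*Proof.* Every district satisfies $c_A(Z)+c_B(Z)\ge c$. This is clear if either term equals $c$. Otherwise the two families together cover at least $\Delta$ cells of each window in $Z$, and in case (I) they are disjoint. Item 1 of Theorem 2.1 then applies.

Suppose that $A$ is the winner. The true noise blocks meeting $Z$ form an admissible family for $c_A(Z)$. Each block meets $(\ell+n-1)^2$ districts, so
$$\sum_Z\big(c_B(Z)-c_A(Z)\big)\ge Nc-2\sum_Zc_A(Z)\ge Nc-2k(\ell+n-1)^2 .$$
This is positive under the stated condition, because
$$\Big(\frac{\ell-4r-3n}{\ell+n-1}\Big)^2\ge1-\frac{8(n+r)}{\ell}\ge1-\varepsilon .$$

Finally, $n+r-\sqrt\Delta\ge(n+r)/2$, so $c=O(1/\varepsilon^2)$. Exhaustive search in each district gives the running time. ∎

The margin also improves the guarantee for the original winner-take-all scheme, for all block sizes. Here we assume that $r$ divides $l$ and $m$, so that the windows form $r^2$ shifted partitions. A window is *lost* if the winner no longer has a strict majority in it.

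**Theorem 2.4.** *Let the noise be free. Put $\mu=\min(n,r)$, $D=\min(\Delta/2,\mu^2)$, $\theta=D/\mu^2$ and*
$$\Psi=\min\Big\{(n+r-1)^2,\ \ (n+r)^2-2nr\theta-D\big(1+2\ln(1/\theta)\big)\Big\}.$$
*In at least one shifted partition, the lost regions have total size at most $\Psi S_c/n^2$. Regional voting on that partition preserves the winner if $S_c<n^2N/(2\Psi)$.*

*Proof.* Each window belongs to exactly one of the $r^2$ partitions, so it suffices to show that at most $k\Psi$ windows are lost. The first term in $\Psi$ counts the windows met by one block.

For the second term, note that a lost window contains at least $D$ noise cells. The function $\varphi(x)=\min(1,x/D)$ is concave and subadditive. Hence at most $k\sum_z\varphi(f(z))$ windows are lost, where $f(z)$ is the overlap of a fixed block with the window at the integer position $z$. At real positions, $f$ is the bilinear interpolation of these values. By concavity, the sum is at most $\int\varphi(f)$.

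The function $f/\mu^2$ is a product of two trapezoids of height $1$, each with a plateau of length $|n-r|$ and ramps of length $\mu$. For $0<\xi<1$, the set $\{f>\xi\mu^2\}$ therefore has area
$$(n-r)^2+4|n-r|\mu(1-\xi)+4\mu^2(1-\xi+\xi\ln\xi)=(n+r)^2-4nr\xi+4\mu^2\xi\ln\xi .$$
The integral of $\varphi(f)$ is the mean of this area over $0<\xi<\theta$. That mean is the second term in $\Psi$. ∎

**Conjecture.** *Lemma 2.3 holds for every multiset and every $0<s\le1$, possibly with a larger constant in place of $6$.*

This would extend (5) to free noise for all $\sqrt\Delta\le\min(n,r)$.

## 3 Conclusion and Discussion

### 3.1 Conclusion

#### 3.1.1 The Value of a Margin

Table 1 lists the guaranteed noise levels as $r\to\infty$, with $n/r$ and the relative margin $\Delta/r^2$ held fixed. The last column cannot be improved by any rule.

**Table 1.** Noise area accommodated, as a percentage of the nation.

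| $n/r$ | $\Delta/r^2$ | National voting | Bound (1) | Theorem 2.4 | Theorem 2.2 |
|---|---|---|---|---|---|
| 1 | 5% | 2.5 | 12.5 | 13.4 | 15.8 |
| 1 | 10% | 5.0 | 12.5 | 14.1 | 17.6 |
| 1 | 20% | 10.0 | 12.5 | 15.4 | 20.7 |
| 2 | 5% | 2.5 | 22.2 | 23.0 | 25.9 |
| 2 | 10% | 5.0 | 22.2 | 23.7 | 27.8 |
| 2 | 20% | 10.0 | 22.2 | 24.9 | 30.7 |

For $n=r$, the ratio of (5) to (1) approaches $4$ as the relative margin approaches $100\%$.

#### 3.1.2 Comparison with National Voting

For large margins, (1) falls below the guarantee of national voting. Bound (5) does not. With $\sigma=\sqrt\Delta$,
$$\frac{n}{n+r-\sigma}-\frac\sigma r=\frac{(n-\sigma)(r-\sigma)}{r(n+r-\sigma)},$$
so (5) strictly exceeds the bound of Observation 2.1 whenever $\sigma<\min(n,r)$.

### 3.2 Discussion

#### 3.2.1 What if the margin is not a square?

A profile with a larger margin also has margin $\Delta$. We may therefore apply item 2 of Theorem 2.2 with the least integer $\sigma\ge\sqrt\Delta$ that has the parity of $r$, provided that $\sigma<n$ and the divisibility condition holds. The upper and lower bounds then differ only in that $\sqrt\Delta$ is replaced by $\sigma<\sqrt\Delta+2$.

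#### 3.2.2 In what sense is the bound optimal?

Optimality refers to the class of all profiles satisfying Assumption 2.1. If the vote share is known to be the same everywhere, all our guarantees still hold, but we do not claim the matching upper bound. The rules use the block size $n$, and in case (I) they use the fact that noise blocks are solid.

#### 3.2.3 What remains open?

When $\sqrt\Delta>(n+r)/60$, we have not proved (5) for free noise, or for solid noise with $n<r$. Theorem 2.4 still applies in these cases. We have also not determined the exact breakdown point of winner-take-all voting.

## 4 Example: An Ambiguous Flag

Take a black and white flag of $160\times160$ pixels with opposite edges identified, and let $n=r=10$. Suppose that the dominant colour has at least $58$ of the $100$ pixels in every window, so that $\Delta=16$.

National voting is guaranteed against $20$ solid blocks. Bound (1) gives $35$ blocks, and Theorem 2.4 raises this to $38$ for the same scheme. By Theorem 2.2, repair voting is correct against any $49$ solid blocks.

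Now draw $100$ blocks on a square lattice of spacing $16$, over a checkerboard background. Colour $50$ of them black and $50$ white. The result is a white-dominated flag with $50$ black noise blocks. It is equally a black-dominated flag with $50$ white noise blocks. Hence $49$ is the exact limit for every rule.

## References

Bonichon, N., Gavoille, C., Hanusse, N., and Perković, L. 2012. The stretch factor of $L_1$- and $L_\infty$-Delaunay triangulations. arXiv:1202.5127.

Bose, P., Carmi, P., Collette, S., and Smid, M. 2010. On the stretch factor of convex Delaunay graphs. *Journal of Computational Geometry* 1. Numbering follows arXiv:0804.1041.

Chen, L. 2010. Electoral college and direct popular vote for multi-candidate election. In *British Machine Vision Conference*.

Chen, L. and Tokuda, N. 2000. Robustness of regional matching scheme over global matching scheme. arXiv:cs/0005001. Journal version in *Artificial Intelligence* 144 (2003). Numbering follows the arXiv version.

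Chen, L. and Tokuda, N. 2003. Stability analysis of regional and national voting schemes by a continuous model. *IEEE Transactions on Knowledge and Data Engineering* 15.

Chen, L. and Tokuda, N. 2005. A general stability analysis on regional and national voting schemes against noise: why is an electoral college more stable than a direct popular election? *Artificial Intelligence* 163.

Dumitrescu, A. and Tkadlec, J. 2021. Piercing all translates of a set of axis-parallel rectangles. arXiv:2106.07459.

Fejes Tóth, L. 1953. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, Berlin.

Hamming, R. W. 1950. Error detecting and error correcting codes. *Bell System Technical Journal* 29.

Hardin, D. P., Petrache, M., and Saff, E. B. 2019. Unconstrained polarization (Chebyshev) problems: basic properties and Riesz kernel asymptotics. arXiv:1902.08497.

Hochbaum, D. S. and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32, 130–136.

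Levine, A. and Feizi, S. 2020. (De)Randomized smoothing for certifiable defense against patch attacks. arXiv:2002.10733.

Salman, H., Jain, S., Wong, E., and Mądry, A. 2022. Certified patch robustness via smoothed vision transformers. In *CVPR*. arXiv:2110.07719.

Xiang, C., Bhagoji, A. N., Sehwag, V., and Mittal, P. 2021. PatchGuard: a provably robust defense against adversarial patches via small receptive fields and masking. In *USENIX Security Symposium*.
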